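\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cech}{\v{C}ech }

\title{Optimal Dimensionality Reduction for Persistent Homology\\ with Gaussian Kernels on Doubling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian kernel power distance (GKPD) of Phillips, Wang and Zheng~[SoCG 2015] gives a \Cech filtration that is robust to outliers. Starting with Boissonnat and Dutta~[2023], several papers have approximated this filtration in a lower dimension. Their bounds grow with the number of points, the diameter or the volume of the data. We show that a finite set of doubling dimension $k$ can be mapped to $O(k/\e^2)$ dimensions so that its GKPD filtration, with kernel and weights recomputed in the image, is preserved up to a factor $1+\e$. The bound involves no other parameter, and it is optimal for $k\geq C\log(1/\e)$. If the image must carry a Euclidean power distance, we obtain dimension $O(\e^{-2}(k+\log N))$, where $N$ is the covering number of the data at the kernel scale. For data of diameter $r$ in $\R^D$, this replaces the bound $O(\e^{-2}D\log(Dr/\e))$ by $O(\e^{-2}k\log(2+r))$.

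The proof has three ingredients: a percolation argument that glues local random projections, a nonlinear correction that cancels their larger errors, and a deterministic criterion for the kernel weights to be preserved with relative error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent homology (PH) summarizes a point cloud by following the topology of the sublevel sets of a distance-like function. In applications the function has to tolerate outliers, and the computation has to cope with a large ambient dimension. The data are often much simpler than the space that contains them. One would therefore like to move them to a space whose dimension reflects only their intrinsic complexity.

\paragraph*{Persistent Homology with Kernel Distances}
Phillips, Wang and Zheng~\cite{PWZ} addressed outliers by using the Gaussian kernel distance to the empirical measure of the data. They approximated it by a power distance, the \emph{Gaussian kernel power distance} (GKPD), whose sublevel sets are unions of balls. The weight of a point is determined by its distance to the mean $\mu$ of the data in the Hilbert space of the kernel. Each weight thus depends on the whole data set. It is a difference of two averages of squared distances, so a small relative error in the distances does not by itself give a small relative error in the weights.

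\paragraph*{Dimensionality Reduction for the Kernel Power Distance}
The Johnson--Lindenstrauss Lemma~\cite{JL} was applied to PH by Sheehy~\cite{Sheehy} and Lotz~\cite{Lotz} for the Euclidean distance, and by Arya et al.~\cite{ABDL} for the distance to an empirical measure. For the GKPD with bandwidth $\sigma$, Boissonnat and Dutta~\cite{BD} used Random Fourier Features~\cite{RR,CP}. Their main theorem gives dimension $O(\e^{-2}\log n)$ for $n$ points, and $O(\e^{-2}D\log(Dr/\e))$ for subsets of $\R^D$ of diameter $r\sigma$. The conference version~\cite{BD24} assumes a stable rank condition. Dutta and Dutta~\cite{DD1,DD2} considered samples of a $d$-manifold of positive reach. The best of their bounds is $O(\e^{-2}(d+\log V))$, where $V$ is the volume of the manifold, measured at the smaller of $\sigma$ and the reach. The resulting interleaving factor is $1\pm\e(3+\|\mu\|)/(1-\|\mu\|)$, which deteriorates when the data are concentrated. All of these bounds grow with the extent of the data, even for points on a line.

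\paragraph*{Dimensionality Reduction for Doubling Sets}
The doubling dimension $k$ measures intrinsic dimension without any smoothness assumption. By a recent negative answer to the Lang--Plaut problem~\cite{OpenAI}, one cannot preserve all pairwise distances in a dimension depending only on $k$ and the distortion. Gottlieb and Krauthgamer~\cite{GK} and Bartal, Recht and Schulman~\cite{BRS} showed that one can preserve the distances near one scale, or a fixed fractional power of all distances. The single-scale bound of~\cite{GK} is $\tilde O(k^2/\e^3)$, and the bound of~\cite{BRS} for fractional powers is $\tilde O(k/\e^3)$. These papers are the closest to ours in method. They do not treat filtrations or kernel weights.

\subsection{Our Contribution}

We show that the doubling dimension alone governs dimensionality reduction for the GKPD. Informally, our main result says the following about any finite set of doubling dimension $k$ and any bandwidth $\sigma$. In both parts the weights are recomputed in the image.
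\begin{enumerate}
\item[(i)] There is a map to $O(k/\e^2)$ dimensions such that the GKPD filtrations of the set and of its image are $(1+\e)$-interleaved.
\item[(ii)] If $N$ balls of radius $\sigma$ cover the set, then $O((k+\log N)/\e^2)$ dimensions suffice with a Euclidean power distance in the image, which is the setting of~\cite{BD,BD24,DD1,DD2}.
\end{enumerate}
The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:main}. The bound in (ii) is always
\[O\big(\e^{-2}\min\{\log n,\ k\log(2+r)\}\big),\qquad\text{where } k=O(D).\]
It therefore contains both dimension bounds of~\cite{BD} and improves the second. It needs no assumption on stable rank, reach or $\|\mu\|$. Part (i) removes the dependence on the extent of the data altogether. It also applies to the sublevel sets of the GKPD in $\R^D$ itself, which the earlier embeddings do not preserve (Remark~\ref{rem:two}).

Theorem~\ref{thm:lower} shows that (i) is optimal for $k\geq C\log(1/\e)$, and that no Euclidean target can avoid a term $\log N$. Unlike Random Fourier Features, our maps depend on the data, and we claim no running time for (i). Theorem~\ref{thm:linear} gives an oblivious counterpart: one ordinary random projection to $O(\e^{-2}\log n)$ dimensions preserves the GKPD filtrations for all bandwidths at once.

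The main tool is Theorem~\ref{thm:scale}, which preserves squared distances at the kernel scale up to $O(\e)$ in dimension $O(k/\e^2)$. Gluing local projections in the usual way loses logarithmic factors in both $k$ and $1/\e$. We avoid the first loss by choosing the projections along a Lipschitz surface in a percolation model. The second loss arises because each projection serves a ball of radius $\e^{-\Theta(1)}$, and errs by more than $\e$ on some of the unit balls inside it. We show that these errors are described by a slowly varying field of small quadratic forms, and we cancel them with additional coordinates.

\paragraph*{Organization of paper}
Section~\ref{sec:back} fixes definitions and states the tools we use. Section~\ref{sec:balls} introduces faithful maps and shows that they preserve weights and radii. Section~\ref{sec:maps} constructs such maps. Section~\ref{sec:main} proves the main theorem, the lower bounds and the oblivious version. Section~\ref{sec:concl} lists open questions.

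\section{Background}
\label{sec:back}

The constants $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In Sections~\ref{sec:balls} and~\ref{sec:maps}, $\e$ is smaller than a suitable absolute constant. Balls $B(x,R)$ are closed, and matrices carry the Frobenius norm. A finite subset of a Hilbert space is regarded as a subset of its span.

\subsection{Persistent Homology with Power Distances}

Let $x_i$, $i\in\tau$, be finitely many points of a Hilbert space, with real weights $-a_i$. The squared radius of the weighted simplex $\tau$ is
\begin{equation}
\label{eq:dual}
\rad^2(\tau)=\min_x\max_{i\in\tau}\big(\|x-x_i\|^2+a_i\big)
=\max_{\gamma}\Big(\frac12\sum_{i,j}\gamma_i\gamma_j\|x_i-x_j\|^2+\sum_i\gamma_ia_i\Big),
\end{equation}
where $\gamma$ ranges over the probability vectors on $\tau$. The second equality is a form of the Decomposition Lemma of~\cite{BD}. To obtain it, restrict $x$ to the convex hull, write the maximum over $i$ as a maximum over $\gamma$, apply the minimax theorem, and minimize at $x=\sum\gamma_ix_i$.

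The weighted \Cech complex $\check C_\alpha$ consists of the simplices of radius at most $\alpha$. Two filtrations on the same vertex set are \emph{$\beta$-interleaved} if $\check C_{\alpha/\beta}\subseteq\check C'_\alpha\subseteq\check C_{\alpha\beta}$ for all $\alpha$. Equivalently, the two radii of every simplex are within a factor $\beta$. Their persistence diagrams, on a logarithmic scale, are then within bottleneck distance $\log\beta$~\cite{CSGO}. We always treat an image $F(P)$ as a family indexed by $P$.

\subsection{Gaussian Kernel Power Distance}

We choose the unit of length so that $2\sigma^2=1$. The kernel is then $e^{-\|x-y\|^2}=\ip{\phi(x)}{\phi(y)}$, where $\phi$ is a smooth map into a Hilbert space. We write $\phi$ for this map in every dimension. The kernel distance is $D_K(x,y)=\|\phi(x)-\phi(y)\|$. For a set $P\subset\R^D$ of $n\geq2$ points, put
\[\mu=\frac1n\sum_{p\in P}\phi(p),\qquad a_p=\|\phi(p)-\mu\|^2 .\]
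The weight of $p$ is $-a_p$, and the squared GKPD at $x$ is $\min_p\,(D_K^2(x,p)+a_p)$. We use three filtrations.
\begin{itemize}
\item The \emph{ambient} GKPD filtration has $\rad^2(\tau)=\min_{x\in\R^D}\max_{p\in\tau}(D_K^2(x,p)+a_p)$. It is the nerve of the balls that make up the sublevel sets of the GKPD.
\item The \emph{lifted} GKPD filtration is given by~\eqref{eq:dual} for the points $\phi(p)$ and the weights $-a_p$.
\item The \emph{Euclidean} filtration of $F(P)\subset\R^t$ is given by~\eqref{eq:dual} for the points $F(p)$ and the recomputed weights $-\|F(p)-\frac1n\sum_qF(q)\|^2$.
\end{itemize}

\begin{remark}
\label{rem:two}
The arguments of~\cite{BD,DD2} compare the lifted filtration with the Euclidean one. The ambient filtration is different. For two distant points, the vertices have squared radius about $1/2$, and the edge has squared radius about $5/2$ in the ambient filtration and about $1$ in the lifted one. In the Euclidean filtration of any two distinct points the ratio of edge to vertex value is $2$, so it cannot approximate the ambient filtration.
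\end{remark}

\subsection{Doubling Dimension; Gaussian Matrices}

The \emph{doubling dimension} of $P$ is the least $k\geq1$ such that, for all $R\geq\rho>0$, every $\rho$-separated subset of $P$ has at most $(2R/\rho)^k$ points in any ball of radius $R$. This agrees with the usual definition up to a constant factor. We have $k\leq\log_2n$ and $k=O(D)$.

The Gaussian width of a finite set $T$ is $\omega(T)=\E\max_{u\in T}\ip{g}{u}$, for a standard Gaussian vector $g$. It does not increase under $1$-Lipschitz maps. Dudley's bound states that $\omega(T)\leq C\int_0^\infty\sqrt{\log\mathcal N(T,\eta)}\,d\eta$, where $\mathcal N$ is the covering number~\cite{Ver}. Throughout, $G$ is a matrix with $t$ rows and independent centered Gaussian entries of variance $1/t$. We use four facts.
\begin{enumerate}
\item[(G1)] (Chernoff bound.) For a unit vector $u$, the probability that $\|Gu\|^2\geq s$ when $s\geq1$, or that $\|Gu\|^2\leq s$ when $s\leq1$, is at most $(se^{1-s})^{t/2}$.
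\item[(G2)] (Matrix deviation~\cite{LMPV}.) If $T\subseteq B(0,\rho)$ and $s\geq1$, then with probability at least $1-2e^{-s^2}$ every $u\in T$ satisfies $\big|\|Gu\|-\|u\|\big|\leq C(\omega(T)+s\rho)/\sqrt t$.
\item[(G3)] (Gaussian isoperimetry~\cite{Led}.) If $\Pr[G\in\calA]\geq\frac12$, then $\Pr[\dist(G,\calA)>a]\leq e^{-ta^2/2}$.
\item[(G4)] (Chen, Dafnis and Paouris~\cite[Theorem 1]{CDP}, applied to indicators.) Let $\xi_1,\xi_2,\dots$ be finitely many jointly Gaussian vectors, each of them standard. If their joint covariance matrix has operator norm at most $s$, then $\Pr[\xi_i\in\calA_i\text{ for all }i]\leq\prod_i\Pr[\xi_i\in\calA_i]^{1/s}$ for all Borel sets $\calA_i$.
\end{enumerate}

\section{Power Balls under Faithful Maps}
\label{sec:balls}

In this section we identify what a map has to preserve. Let $\lambda_p=\min(1,\|p\|)$ and $m=\frac1n\sum_{p\in P}\lambda_p^2$. For $p\neq0$ let $\bar p=p/\lambda_p$. A point is \emph{inner} if $0<\|p\|<1$ and \emph{outer} if $\|p\|\geq1$. We write $I$ for the set of inner points of $P$, and call $P$ \emph{centered} if $\sum_{p\in I}p=0$.

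A \emph{mode} of $P$ is a minimizer of $c\mapsto\sum_p\min(1,\|p-c\|^2)$. If the origin is a mode, then $P$ is centered. Indeed, this function is at most $\sum_{\|p\|<1}\|p-c\|^2$ plus the number of outer points, with equality at $c=0$, so the origin also minimizes that quadratic.

For a map $F:P\cup\{0\}\to\R^t$, a point $p\in I$ and a point $q\in P\setminus\{0\}$, define
\[\kappa_q=(1+\|q\|)^4,\qquad
\delta_{pq}=\frac{|\ip{F(p)}{F(q)}-\ip pq|}{\lambda_p\lambda_q\kappa_q},\qquad
\delta_p=\frac1{nm}\sum_{q\neq0}\lambda_q^2\,\delta_{pq}.\]

\begin{definition}
Let $P$ be centered. A map $F$ with $F(0)=0$ is \emph{$\e$-faithful} if the following hold, the first two for all $p,q\in P\cup\{0\}$.
\begin{enumerate}
\item[(F1)] $\big|\|F(p)-F(q)\|^2-\|p-q\|^2\big|=O(\e)(\lambda_p^2+\lambda_q^2)(1+\|p-q\|)^4$.
\item[(F2)] $\|F(p)-F(q)\|\geq\frac13\min(\|p-q\|,\e^{-1/2})-O(1)$.
\item[(F3)] $\sum_{p\in I}F(p)=0$.
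\item[(F4)] $\frac1{nm}\sum_{p\in I}\lambda_p^2\delta_p=O(\e)$, and $\delta_p=O(\e)(\lambda_p/m+m/\lambda_p)$ for every $p\in I$.
\end{enumerate}
\end{definition}

A faithful map may distort very short and very long distances badly. However, with $d=\|p-q\|$ and $d'=\|F(p)-F(q)\|$, it satisfies
\begin{equation}
\label{eq:kernel}
\big|e^{-d'^2/4}-e^{-d^2/4}\big|=O(\e)(\lambda_p^2+\lambda_q^2).
\end{equation}
For $d\leq\e^{-1/4}$ this follows from (F1) and the mean value theorem, since $d'^2=d^2+O(1)$. For larger $d$, one of the two points is outer, and both exponentials are $O(\e)$ by (F2). Taking fourth powers gives the same bound for $e^{-d^2}$.

\begin{lemma}[Weight Lemma]
\label{l:weight}
Let the origin be a mode of $P$, let $F$ be $\e$-faithful, and let $-a'_p$ be the kernel weights of $F(P)$. Then $\lambda_p^2+m^2=O(a_p)$ and $|a'_p-a_p|=O(\e a_p)$ for all $p\in P$.
\end{lemma}

\begin{proof}
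Put $\varrho_1(p)=\phi(p)-\phi(0)$. Put $\varrho_2(p)=\varrho_1(p)-\mathrm d\phi_0(p)$ for inner $p$, where $\mathrm d\phi_0$ is the derivative at the origin, and $\varrho_2(p)=\varrho_1(p)$ otherwise. By Taylor's formula,
\begin{equation}
\label{eq:taylor}
\varrho_i(p)=\int_0^{\lambda_p}(\lambda_p-s)^{i-1}\,\partial_s^i\phi(s\bar p)\,ds\qquad(p\in I,\ i=1,2).
\end{equation}
Hence $\|\varrho_2(p)\|=O(\lambda_p^2)$ for all $p$. Since $P$ is centered, $\mu-\phi(0)=\frac1n\sum_q\varrho_2(q)$, and this vector has norm $O(m)$. Since the origin is a mode,
\[\sqrt{a_p}\ \geq\ \ip{\phi(p)}{\phi(p)-\mu}\ =\ \frac1n\sum_q\big(1-e^{-\|p-q\|^2}\big)\ \geq\ \frac1{2n}\sum_q\min(1,\|p-q\|^2)\ \geq\ \frac m2 .\]
Therefore $\lambda_p\leq\|\varrho_1(p)\|\leq\sqrt{a_p}+O(m)=O(\sqrt{a_p})$, which proves the first claim.

Define $\varrho'_i(p)$ in the same way from $F(p)$, subtracting the linear term exactly when $p\in I$. Then~\eqref{eq:taylor} holds for $\varrho'_i$ with $F(p)/\lambda_p$ in place of $\bar p$. We claim that for $p\in I$, $q\neq0$ and $i,j\in\{1,2\}$,
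\begin{equation}
\label{eq:gram}
\big|\ip{\varrho'_i(p)}{\varrho'_j(q)}-\ip{\varrho_i(p)}{\varrho_j(q)}\big|=O(\e+\delta_{pq})\,\lambda_p^i\lambda_q^j .
\end{equation}
If $q$ is inner, use~\eqref{eq:taylor} for both points. The integrand $\partial_s^i\partial_{s'}^j\exp(-\|s\bar p-s'\bar q\|^2)$ is a smooth function of $s,s'\in[0,1]$ and of $\|\bar p\|^2$, $\|\bar q\|^2$, $\ip{\bar p}{\bar q}$. The last three numbers stay bounded under $F$ and change by $O(\e+\delta_{pq})$, which gives~\eqref{eq:gram}.

If $q$ is outer, the integrand is $\partial_s^i\exp(-s^2\|\bar p\|^2+2s\ip{\bar p}q-\|q\|^2)$ minus the same expression with $q=0$. The latter changes by $O(\e)$. In the former, the three parameters change by $O(\e+\delta_{pq})\kappa_q$. Suppose that $\|q\|\leq\e^{-1/4}$. Then $\|q\|^2$ changes by $O(1)$ and the inner product remains $O(\|q\|)$. So the gradient in the parameters is $O(e^{-\|q\|^2/2})=O(1/\kappa_q)$ on the segment from their old values to their new ones. If instead $\|q\|>\e^{-1/4}$, the old and new expressions are both $O(\e)$ by (F2). This proves~\eqref{eq:gram}. When $p$ and $q$ are both outer, the left side of~\eqref{eq:gram} is $O(\e)$ by~\eqref{eq:kernel}.

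Now expand
\[a_p=\|\varrho_1(p)\|^2-\frac2n\sum_q\ip{\varrho_1(p)}{\varrho_2(q)}+\frac1{n^2}\sum_{q,q'}\ip{\varrho_2(q)}{\varrho_2(q')}.\]
By (F3), the same formula with $\varrho'_i$ gives $a'_p$. The first term changes by $O(\e\lambda_p^2)$, by~\eqref{eq:kernel}. The third changes by $O(\e m^2)$, by the first part of (F4). For inner $p$, the second changes by $O(\e+\delta_p)\lambda_pm=O(\e)(\lambda_p^2+m^2)$. For outer $p$ it changes by $O(\e)=O(\e\lambda_p^2)$, because (F1) and polarization give $\lambda_q\delta_{qp}=O(\e)$ for $q\in I$. For $p=0$ it vanishes. The first claim now gives the second.
\end{proof}

The next lemma plays the role of the Simplex Distortion Lemma of~\cite{BD}.

\begin{lemma}[Radius Lemma]
\label{l:radius}
Let the origin be a mode of $P$ and let $F$ be $\e$-faithful. Then the ambient GKPD filtrations of $P$ and $F(P)$ are $(1+O(\e))$-interleaved, and so are the lifted ones.
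\end{lemma}

\begin{proof}
By~\eqref{eq:kernel} and Lemma~\ref{l:weight}, there is $\eta=O(\e)$ such that
\[|a'_p-a_p|\leq\eta a_p,\qquad\big|e^{-d'^2/4}-e^{-d^2/4}\big|\leq\eta\max(a_p,a_q)\]
for all $p,q$, and such that the same holds with $P$ and $F(P)$ exchanged. We use only these inequalities, so it suffices to bound the new radius from above. Fix a simplex $\tau$ and let $\alpha=\rad^2(\tau)$, so that $a_p\leq\alpha$ on $\tau$. In the lifted case each $D_K^2(p,q)$ changes by at most $8\eta\alpha$. By~\eqref{eq:dual}, the new squared radius is at most $(1+5\eta)\alpha$.

In the ambient case let $x$ be a center of $\tau$, let $r_p=\|x-p\|$, and let $\beta=8\eta\alpha$. Let $\tau_0$ be the set of $p\in\tau$ with $e^{-r_p^2}>\beta$. For $p,q\in\tau_0$ we have $d\leq r_p+r_q$, hence $e^{d^2/4}\leq\max(e^{r_p^2},e^{r_q^2})<1/\beta$. Thus
\[d'^2\ \leq\ d^2-4\log\big(1-\beta e^{d^2/4}/8\big)\ \leq\ d^2+\beta\big(e^{r_p^2}+e^{r_q^2}\big).\]
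The quantity~\eqref{eq:dual} is nonpositive for the points $p\in\tau_0$ with weights $r_p^2$. By the last inequality, it is also nonpositive for the points $F(p)$ with weights $r_p^2+\beta e^{r_p^2}$. So some $x'\in\R^t$ satisfies $\|x'-F(p)\|^2\leq r_p^2+\beta e^{r_p^2}$ for all $p\in\tau_0$. It follows that $e^{-\|x'-F(p)\|^2}\geq e^{-r_p^2}-\beta$ on $\tau_0$, and this inequality is trivial on $\tau\setminus\tau_0$. The new squared radius is therefore at most $\alpha+2\beta+\eta\alpha=(1+17\eta)\alpha$.
\end{proof}

\section{Low-Distortion Maps at the Kernel Scale}
\label{sec:maps}

We now construct faithful maps. In the first three subsections, $Z$ is a finite $1$-separated subset of a Euclidean space, with doubling dimension at most $k$. Further, $X$ is a finite set with a surjection $\pi:X\to Z$, whose fibers $X_z$ we call \emph{cells}.

\subsection{Gluing Random Projections}

The first lemma turns local properties of a random matrix into one global map. It uses the Lipschitz surfaces of Dirr et al.~\cite{DDGHS}. Our sites are dependent, and we handle this with the binary-tree witnesses of multiscale renormalization, as in~\cite{Rath}.

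\begin{lemma}[Gluing Lemma]
\label{l:glue}
There is an absolute constant $C_0$ with the following property. Let $Q\geq4$ and $t\geq C_0k$. Suppose that every cell has at most $Q^k$ elements, and let $U$ map $X$ into the ball $B(0,Q)$ of a Euclidean space. For each $z\in Z$ let $\calA_z$ be a Borel set of matrices with $\Pr[G\notin\calA_z]\leq Q^{-C_0k}$. Then there is a map $F:X\to\R^{2t}$ such that for each $z$ there are $G_0,G_1\in\calA_z$ and $c_0^2+c_1^2=1$ with
\[\big\|F(x)-\big(c_0G_0U(x),\,c_1G_1U(x)\big)\big\|\leq1/Q\qquad\text{whenever }\pi(x)\in B(z,Q).\]
\end{lemma}

\begin{proof}
\emph{Layers.} Let $\Lambda=8Q^4$ and $\psi(z)=\phi(z/\Lambda)$, and fix an orthonormal basis $(b_i)$ of the span of $\psi(Z)$. For each \emph{layer} $j=0,1,\dots$ put $\Gamma_j(v)=\sum_i\ip v{b_i}G_{ij}$, where the $G_{ij}$ are independent copies of $G$.

The \emph{test vectors} at $z$ are $\psi(z)$ and the normalizations of $\psi(z')-\psi(z)$, for $z'\in Z\cap B(z,Q)$, $z'\neq z$. These differences have length of order $\|z'-z\|/\Lambda$. The function $e^{-\|y\|^2}$ and its first two directional derivatives are $O(e^{-\|y\|})$. Hence test vectors $v_1$ at $z_1$ and $v_2$ at $z_2$ satisfy
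\begin{equation}
\label{eq:decay}
|\ip{v_1}{v_2}|=O\big(e^{-\|z_1-z_2\|/\Lambda}\big).
\end{equation}
A test vector $v$ at $z$ \emph{fails} in layer $j$ if $\|\Gamma_j(v)U(x)\|>Q^2$ for some $x$ with $\pi(x)\in B(z,Q)$, or if $v=\psi(z)$ and $\Gamma_j(v)\notin\calA_z$. This event depends only on $\Gamma_j(v)$, which has the law of $G$. By (G1), for $C_0\geq8$ its probability is at most
\[Q^{3k}\big(Q^2e^{1-Q^2}\big)^{t/2}+Q^{-C_0k}\leq Q^{-C_0k/2}.\]

Call the \emph{site} $(z,j)$ \emph{closed} if some test vector at a point of $Z\cap B(z,\Lambda)$ fails in layer $j$. A \emph{path} may step from a closed site $(z,j)$ up to $(z,j+1)$. It may also step from any site $(z,j)$ with $j\geq1$ down to $(z',j-1)$, provided $\|z-z'\|\leq\Lambda$. Let $h(z)$ be the supremum of the $j$ such that $(z,j)$ can be reached from layer $0$. We show that $h$ is almost surely finite.

\emph{Witnesses.} Give the sites the metric $\max(\|z-z'\|/\Lambda,|j-j'|)$, in which every step has length $1$. Let $R_0=1$ and $R_\ell=100\cdot2^\ell R_{\ell-1}$. An \emph{$\ell$-piece} is a path that stops on first reaching distance at least $R_\ell$ from its start. It stays within $2R_\ell$ of its start. For any path put
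\[\ex_\ell=2^{-\ell-1}\cdot(\text{distance between its ends})+(\text{last layer})-(\text{first layer}).\]
This quantity is subadditive under concatenation, and at most twice the distance between the ends. An $\ell$-piece is \emph{critical} if $\ex_\ell\geq0$. A critical $0$-piece is an upward step, so it starts at a closed site.

For $\ell\geq1$, a critical $\ell$-piece has $\ex_{\ell-1}\geq2^{-\ell-1}R_\ell=50R_{\ell-1}$. Cut it into consecutive $(\ell-1)$-pieces and a remainder. The remainder has $\ex_{\ell-1}\leq2R_{\ell-1}$, and the noncritical pieces have $\ex_{\ell-1}<0$. So there are critical pieces, and the stretch from the start of the first to the end of the last has $\ex_{\ell-1}\geq48R_{\ell-1}$. Its ends are at least $24R_{\ell-1}$ apart. The first and last critical pieces are therefore at distance at least $18R_{\ell-1}$ from each other.

If $h$ is infinite somewhere, then for every $\ell$ some $\ell$-piece starts in layer $0$, and such a piece is critical. Iterating the previous paragraph gives a binary tree of critical pieces whose $2^\ell$ leaves start at closed sites. For each leaf, record a failing test vector that closes its site.

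We count the possible records. Given the start of a piece of level $i$, the starts of its two children have at most $((4R_i\Lambda)^k(4R_i+1))^2=Q^{O(ki^2)}$ positions. Each leaf has $Q^{O(k)}$ possible test vectors. Since $\sum_i2^{\ell-i}i^2=O(2^\ell)$, there are at most $|Z|\,Q^{O(k2^\ell)}$ records.

Fix a record. For a given leaf, $2^{i-1}$ other leaves branch from it at level $i$, and they are at distance at least $18R_{i-1}$. Different layers are independent. So by~\eqref{eq:decay}, the correlation matrix of the $2^\ell$ matrices $\Gamma_j(v)$ in the record has absolute row sums at most $1+\sum_i2^{i-1}O(e^{-16R_{i-1}})\leq C_1$. By (G4), all its test vectors fail with probability at most $Q^{-C_0k2^\ell/(2C_1)}$. Neither $C_1$ nor the number of records depends on $C_0$. For large $C_0$, the union bound thus tends to $0$ as $\ell\to\infty$.

\emph{The map.} Fix an outcome with $h$ finite. By the definition of $h$, no site $(z,h(z))$ is closed, and $|h(z)-h(z')|\leq1$ whenever $\|z-z'\|\leq\Lambda$. Let $\chi(z)$ be the normalization of the vector with coordinates
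\[\max\big(0,\,1-4\,\dist(z,h^{-1}(j))/\Lambda\big),\qquad j\geq0,\]
whose length is at least $1$. Define
\[F(x)=\Big(\sum_{j\text{ even}}\chi_j(\pi x)\,\Gamma_j(\psi(\pi x))U(x),\ \sum_{j\text{ odd}}\chi_j(\pi x)\,\Gamma_j(\psi(\pi x))U(x)\Big).\]
Fix $z$. The set $h(Z\cap B(z,\Lambda/2))$ consists of one layer or two consecutive ones, and no test vector at $z$ fails in these layers. For $z'\in B(z,Q)$, the vector $\chi(z')$ is supported on them, $\|\chi(z')-\chi(z)\|\leq6Q/\Lambda$, and $\|\psi(z')-\psi(z)\|\leq2Q/\Lambda$. So replacing $\pi x$ by $z$ in the formula changes $F(x)$ by at most $8Q^3/\Lambda=1/Q$. Take $G_0,G_1$ to be the matrices $\Gamma_j(\psi(z))$ of these layers. If there is only one, repeat it with coefficient zero.
\end{proof}

As a first application we keep distant points apart, summing over scales as Assouad does~\cite{Ass}.

\begin{lemma}
\label{l:far}
There is an $O(1)$-Lipschitz map $g:Z\to\R^{O(k)}$ such that $\|g(z)-g(z')\|\geq\|z-z'\|^{1/6}$ whenever $\|z-z'\|\geq L_0$, where $L_0$ is an absolute constant.
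\end{lemma}

\begin{proof}
Let $L_0$ be large and $L_{j+1}=L_j^2$. For each $j$ with $L_j\leq\mathrm{diam}\,Z$, apply Lemma~\ref{l:glue} with $X=Z$, $U(z)=\phi(z/L_j)$ and $Q=L_j^2$. Let $\calA_z$ consist of the matrices that change the lengths of $U(z)$ and of all $U(z')-U(z)$, $z'\in B(z,Q)$, by a factor of at most $L_j^{1/8}$ in either direction. By (G1), $\Pr[G\notin\calA_z]\leq4(2Q)^k(eL_j^{-1/4})^{t/2}$, which is small enough for some $t=O(k)$ independent of $j$.

Write $d=\|z-z'\|$. The resulting maps $f_j$ satisfy
\[\|f_j(z)\|\leq2L_j^{1/8},\qquad\|f_j(z)-f_j(z')\|\leq4dL_j^{-7/8},\]
and also $\|f_j(z)-f_j(z')\|\geq\frac12L_j^{-1/8}$ when $L_j\leq d\leq L_j^2$. Let $g$ have three components, namely the sums of $L_j^{1/2}f_j$ over the residue classes of $j$ modulo $3$. Its Lipschitz constant is at most $\sum_j4L_j^{-3/8}=O(1)$. Suppose that $L_j\leq d\leq L_j^2$. In the component containing $f_j$, that term contributes at least $\frac12L_j^{3/8}$ to the distance. The earlier terms contribute $O(L_j^{5/64})$ and the later ones $O(dL_j^{-3})$. So the distance is at least $L_j^{1/3}\geq d^{1/6}$.
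\end{proof}

\subsection{Selecting Slowly Varying Corrections}

Given closed sets of matrices $\calC_0(z)$, $z\in Z$, put $\e_j=(j+1)\e$ and define
\begin{equation}
\label{eq:rec}
\calC_{j+1}(z)=\Big\{M:\ \dist\Big(M,\bigcap_{z'\in Z\cap B(z,3\cdot2^j)}\calC_j(z')\Big)\leq\e_j\Big\}.
\end{equation}
Thus a matrix in $\calC_J(z)$ can be moved into the nearby sets $\calC_0(z')$ by a hierarchy of small changes, each shared by a whole ball. This recursion makes failure rare. For convex sets it also gives a continuous selection, with constants independent of $k$.

\begin{lemma}[Selection Lemma]
\label{l:select}
Let $J\geq1$.
\begin{enumerate}
\item[(a)] If $t\e^2\geq8k$ and $\Pr[G\notin\calC_0(z)]\leq2^{-4k}$ for all $z$, then $\Pr[G\notin\calC_J(z)]\leq e^{-t\e^2J^2/2}$ for all $z$.
\item[(b)] If all $\calC_0(z)$ are convex and $0\in\calC_J(z)$ for all $z$, then there are $M_z\in\calC_0(z)$ with $\|M_z\|\leq\e J^2$ and $\|M_z-M_{z'}\|=O(\e)\|z-z'\|^{1/2}$.
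\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\Pr[G\notin\calC_j(z)]\leq2^{-(j+4)k}$ for all $z$. The intersection in~\eqref{eq:rec} has at most $2^{(j+3)k}$ terms, so it has probability at least $\frac12$. By (G3), $\Pr[G\notin\calC_{j+1}(z)]\leq e^{-t\e_j^2/2}\leq2^{-(j+5)k}$. The claim follows by induction.

(b) All the sets $\calC_j(z)$ are closed and convex. Start from $M_z^J=0$, and suppose that $M_z^{j+1}\in\calC_{j+1}(z)$ has been chosen for every $z$. Let $R=2^j$, and let $K_\rho(z)$ be the intersection of the sets $\calC_j(z')$ over $z'\in Z\cap B(z,\rho)$. It is nonempty for $\rho\leq3R$. Let $\Pi_z$ be the average, over $\rho\in[R,2R]$, of the nearest point projections onto $K_\rho(z)$. This map is $1$-Lipschitz. Put $M_z^j=\Pi_z(M_z^{j+1})$. Then $M_z^j\in\calC_j(z)$ and $\|M_z^j-M_z^{j+1}\|\leq\e_j$.

Let $d=\|z-z'\|\leq R$, let $M=M_z^{j+1}$, and let $u(\rho)=\dist(M,K_\rho(z))^2$. On $[0,3R]$ the function $u$ is nondecreasing and at most $\e_j^2$. For nested closed convex sets $K'\subseteq K$, the squared distance between the two projections of $M$ is at most $\dist(M,K')^2-\dist(M,K)^2$. Both $K_\rho(z)$ and $K_\rho(z')$ lie between $K_{\rho+d}(z)$ and $K_{\rho-d}(z)$. Hence, using the Cauchy--Schwarz inequality,
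\[\|\Pi_z(M)-\Pi_{z'}(M)\|\leq\frac2R\int_R^{2R}\sqrt{u(\rho+d)-u(\rho-d)}\,d\rho\leq2\sqrt{2d\,\e_j^2/R}.\]
It follows that $\|M_z^j-M_{z'}^j\|\leq\|M_z^{j+1}-M_{z'}^{j+1}\|+3\e_j\sqrt{d/2^j}$. For $d>R$ the same bound holds by the triangle inequality. Since $\sum_j(j+1)2^{-j/2}$ converges, $M_z=M_z^0$ has the required properties.
\end{proof}

\subsection{Preserving Distances at One Scale}

Write $\Delta=\Delta(x,y)=1+\|\pi(x)-\pi(y)\|$. The next proof begins by bounding the data with a Gaussian transform, as in~\cite{BRS,GK}. It ends in the spirit of Nash~\cite{Nash}: we shrink an approximate embedding and supply the missing length in new coordinates. Those coordinates come from a Gaussian kernel with varying covariance, of the kind studied in~\cite{PS}.

\begin{theorem}
\label{thm:scale}
Let $H$ map $X$ to a Euclidean space, with $\|H(x)-H(y)\|\leq2\Delta$ for all $x,y$. Suppose that $|X_z|\leq\e^{-k}$ and $\omega(H(X_z))\leq\sqrt k$ for all $z$. Then there is a map $f:X\to\R^{O(k/\e^2)}$ such that for all $x,y\in X$,
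\begin{align*}
\|f(x)-f(y)\|^2&=\|H(x)-H(y)\|^2+O(\e\Delta^4),\\
\|f(x)-f(y)\|&\geq\tfrac13\min\big(\|H(x)-H(y)\|,\e^{-1/2}\big)-1 .
\end{align*}
\end{theorem}

\begin{proof}
Let $t=\lceil Ck/\e^2\rceil$ with $C$ large, $Q=\e^{-6}$, $J=\lceil\log_2(1/\e)\rceil$ and $\theta=\sqrt\e$. Put $U(x)=(2\e)^{-1/2}\phi(\sqrt\e H(x))$. For a pair $x,y$ write $u=U(x)-U(y)$ and $h=\|H(x)-H(y)\|$. Then $\|u\|^2=(1-e^{-\e h^2})/\e$, so
\begin{equation}
\label{eq:transform}
h^2-O(\e\Delta^4)\leq\|u\|^2\leq h^2,\qquad\|u\|^2\geq\tfrac12\min(h^2,1/\e).
\end{equation}
In particular $\omega(U(X_z))\leq\sqrt k$. Call the pair \emph{near} if $\Delta\leq1/\e$.

We say that a matrix is \emph{$\eta$-good for $U$ at $z$} if it preserves, within a factor $1\pm\eta$, the squared lengths of all $U(x)$ and $U(x)-U(y)$ with $\pi(x),\pi(y)\in B(z,Q)$. By (G1), for $\eta\leq\frac12$ this fails for $G$ with probability at most $Q^{O(k)}e^{-\Omega(t\eta^2)}$. The same holds for any other map in place of $U$.

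\emph{Step 1: an approximate embedding.} Let $\calG_0(z)$ be the set of matrices $G$ with $\big|\|Gu\|^2-\|u\|^2\big|\leq\e\Delta^3$ for all $x\in X_z$ and $y\in X$. For each $z'\in Z$, apply (G2) to $U(X_z)-U(X_{z'})$, which has width at most $2\sqrt k$ and lies in $B(0,2\Delta)$. Take $s^2$ to be a large multiple of $k\Delta$. The failure probabilities sum over $z'$ to at most $2^{-4k}$, and the errors in squared length are $O(\sqrt{k/t}\,\Delta^3)$. So $\Pr[G\notin\calG_0(z)]\leq2^{-4k}$.

Define $\calG_j(z)$ by the recursion~\eqref{eq:rec}. Let $\calA_z$ consist of the matrices in $\calG_J(z)$ that are $\frac12$-good for $U$ at $z$. By Lemma~\ref{l:select}(a), $\Pr[G\notin\calA_z]\leq Q^{-C_0k}$. Let $F_0$ be the map given by Lemma~\ref{l:glue}, and write $v=F_0(x)-F_0(y)$. Then $\|F_0(x)\|=O(\e^{-1/2})$ for all $x$, and
\begin{equation}
\label{eq:rough}
\|u\|/\sqrt2-2/Q\leq\|v\|\leq3\Delta\qquad\text{whenever }\|\pi(x)-\pi(y)\|\leq Q.
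\end{equation}

\emph{Step 2: the form of its error.} Let $\calC_0(z)$ be the closed convex set of matrices $M$ with $2t$ rows such that
\begin{equation}
\label{eq:linear}
\big|\|v\|^2-2\ip v{Mu}-\|u\|^2\big|\leq2\e\Delta^3\qquad\text{for all near pairs with }x\in X_z.
\end{equation}
We claim that $0\in\calC_J(z)$. Let $G_0,G_1,c_0,c_1$ be given by Lemma~\ref{l:glue} at $z$. Write $[M_0,M_1]$ for the matrix obtained by stacking $c_0M_0$ on $c_1M_1$. We prove by induction on $j$ that if
\[\|z'-z\|\leq\sum_{l=j}^{J-1}3\cdot2^l,\qquad\|M_i\|\leq\sum_{l=j}^{J-1}\e_l,\qquad G_i-M_i\in\calG_j(z')\qquad(i=0,1),\]
then $M=[M_0,M_1]$ lies in $\calC_j(z')$. The case $j=J$ is the claim.

For $j=0$, take a near pair with $x\in X_{z'}$, and let $\bar G=[G_0,G_1]$. By the definition of $\calG_0(z')$,
\[\big|\|\bar Gu\|^2-2\ip{\bar Gu}{Mu}+\|Mu\|^2-\|u\|^2\big|\leq\e\Delta^3.\]
Both $\pi(x)$ and $\pi(y)$ lie within $7/\e\leq Q$ of $z$, so $\|v-\bar Gu\|\leq2/Q$. Also $\|Mu\|^2\leq4\e^2J^4\Delta^2$. For small $\e$ this gives~\eqref{eq:linear}.

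For the inductive step, suppose that $G_i-M_i\in\calG_{j+1}(z')$. Then there is $M'_i$ within $\e_j$ of $M_i$ such that $G_i-M'_i\in\calG_j(z'')$ for all $z''\in Z\cap B(z',3\cdot2^j)$. By induction, $[M'_0,M'_1]$ lies in all the corresponding sets $\calC_j(z'')$. It is within $\e_j$ of $M$, so $M\in\calC_{j+1}(z')$.

Lemma~\ref{l:select}(b) now gives matrices $M_z$ that satisfy~\eqref{eq:linear}, with $\|M_z\|\leq\e J^2\leq\theta/2$ and $\|M_{\pi x}-M_{\pi y}\|=O(\e\sqrt\Delta)$.

\emph{Step 3: cancelling the error.} Let $A_z$ be the symmetric matrix of the quadratic form
\[(u,v)\mapsto\theta(\|u\|^2+\|v\|^2)-2\ip v{M_zu}.\]
Its spectrum lies in $[\theta/2,2\theta]$. Let $W(x)\in L^2$ be the square root of the Gaussian density with mean $(U(x),F_0(x))$ and covariance $(4A_{\pi x})^{-1}$. It is a unit vector.

Fix a near pair, and write $A=A_{\pi x}$, $A'=A_{\pi y}$ and $\xi=(u,v)$, so that $\|\xi\|=O(\Delta)$. A Gaussian integration gives $\ip{W(x)}{W(y)}=\exp(-b-\frac12\xi^T\bar A\xi)$, where
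\[\bar A=2(A^{-1}+A'^{-1})^{-1},\qquad b=\frac12\sum_i\log\frac{1+s_i}{2\sqrt{s_i}},\]
and the $s_i\in[\frac14,4]$ are the eigenvalues of $A^{-1/2}A'A^{-1/2}$. Since we control $A-A'$ in the Frobenius norm,
\[0\leq b\leq C\sum_i(s_i-1)^2=O\big(\|A-A'\|^2/\theta^2\big)=O(\e\Delta).\]
The matrix $\bar A-A=A(A+A')^{-1}(A'-A)$ has norm $O(\e\Delta)$, and $\xi^T\bar A\xi=O(\theta\Delta^2)$. Now use $0\leq2s-(2-2e^{-s})\leq s^2$ for $s\geq0$, together with $\theta^2=\e$. We get $\|W(x)-W(y)\|^2=O(\theta\Delta^2)$ and
\[\|W(x)-W(y)\|^2=\xi^TA\xi+O(\e\Delta^4).\]
Substituting the definition of $A$ and using~\eqref{eq:linear} gives
\begin{equation}
\label{eq:cancel}
(1-\theta)\|v\|^2+\|W(x)-W(y)\|^2=(1+\theta)\|u\|^2+O(\e\Delta^4).
\end{equation}

\emph{Step 4: reducing the dimension of the correction.} Because the increments of $W$ are small, relative accuracy $\theta$ is enough for them. Apply Lemma~\ref{l:glue} to $W$, with $\calA_z$ the set of matrices that are $\theta$-good for $W$ at $z$. This is allowed, since $Q^{O(k)}e^{-\Omega(t\e)}\leq Q^{-C_0k}$. We obtain $F_1:X\to\R^{2t}$ with $\|F_1(x)\|\leq2$ and
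\[\|F_1(x)-F_1(y)\|^2=\|W(x)-W(y)\|^2+O(\e\Delta^2)\]
for near pairs. With $g$ from Lemma~\ref{l:far}, define
\[f=\Big(\sqrt{\tfrac{1-\theta}{1+\theta}}\;F_0,\ \ \tfrac1{\sqrt{1+\theta}}\;F_1,\ \ \sqrt\e\;g\circ\pi\Big).\]
The last component adds $O(\e\Delta^2)$ to a squared distance. So for near pairs the first assertion follows from~\eqref{eq:cancel} and~\eqref{eq:transform}. For the other pairs, both squared distances are $O(\Delta^2)=O(\e\Delta^4)$. The second assertion follows from~\eqref{eq:transform} and~\eqref{eq:rough} if $\|\pi(x)-\pi(y)\|\leq Q$. Otherwise the last component alone gives distance at least $\sqrt\e\,Q^{1/6}=\e^{-1/2}$.
\end{proof}

\subsection{Construction of Faithful Maps}

When the data are concentrated near the origin, the weights can be tiny, and all scales around the origin matter. We treat these scales in overlapping blocks, and keep exactly the few directions that carry correlation between different blocks.

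\begin{theorem}
\label{thm:faithful}
Every centered set $P$ of doubling dimension $k$ has an $\e$-faithful map to $\R^{O(k/\e^2)}$.
\end{theorem}

\begin{proof}
\emph{Step 1: directions kept exactly.} Let $\nu$ be the probability measure on $I$ proportional to $\lambda_p$, so that $\E_\nu\bar p=0$. Averages over an empty set are read as zero. The matrix
\[\E_\nu\big[\bar p\,\bar p^{\,T}\big]+\frac1{nm}\sum_{q\neq0}\lambda_q^2\,\frac{qq^T}{\|q\|^2}\]
has trace at most $2$. Let $V$ be the span of its eigenvectors with eigenvalue at least $\e^2$, so that $\dim V\leq2/\e^2$. Let $u_p$ be the component of $\bar p$ orthogonal to $V$, and put $u_0=0$. By the Cauchy--Schwarz inequality, for every function $\chi$ on $I$ and every $p\in I$,
\begin{equation}
\label{eq:pca}
\|\E_\nu[\chi u]\|^2\leq\e^2\,\E_\nu[\chi^2],\qquad\frac1{nm}\sum_{q\neq0}\lambda_q^2\,\frac{|\ip{u_p}{u_q}|}{\kappa_q}\leq\e .
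\end{equation}

For $p\neq0$ put $s_p=\sqrt\e\log(1/\lambda_p)$. For $b=0,1,\dots$ let $\chi_b(p)=\cos(\frac\pi2(s_p-b))$ if $|s_p-b|<1$, and $\chi_b(p)=0$ otherwise. Then $\chi(p)=(\chi_b(p))_b$ is a unit vector, and
\begin{equation}
\label{eq:chi}
\|\chi(p)-\chi(q)\|^2=O(\e)\log^2(\lambda_p/\lambda_q).
\end{equation}
The \emph{block} $P_b$ consists of the origin and the points with $\chi_b(p)>0$. Outer points belong only to $P_0$.

\emph{Step 2: one block.} We construct $f_b:P_b\to\R^t$, with $\e^{-2}\leq t=O(k/\e^2)$ and $f_b(0)=0$, such that
\begin{align}
\|f_b(p)-f_b(q)\|^2&=\|u_p-u_q\|^2+O(\e)(1+\|p-q\|)^4,\label{eq:b1}\\
\|f_b(p)-f_b(q)\|&\geq\tfrac13\min(\|u_p-u_q\|,\e^{-1/2})-O(1),\label{eq:b2}\\
\|\E_\nu[\chi_bf_b]\|&=\|\E_\nu[\chi_bu]\|.\label{eq:b3}
\end{align}
The norms of the inner points of $P_b$ lie in $O(\e^{-1/2})$ dyadic intervals. Hence $T=\{u_p:p\in P_b\cap I\}$ has an $\eta$-net of size at most $\e^{-1}(4/\eta)^k$ for every $\eta\leq4$. For $\eta_0=4\e^{1/k}$ this size is $\e^{-2}$. Let $V_b$ be the span of such an $\eta_0$-net and of $\E_\nu[\chi_bu]$. Let $H(p)$ be the component of $u_p$ orthogonal to $V_b$. Then $\E_\nu[\chi_bH]=0$, and $\|H(p)\|\leq\eta_0$ for inner $p$. By Dudley's bound and the inequality $\e^{2/k}\log(1/\e)\leq k$,
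\[\omega\big(H(P_b\cap I)\cup\{0\}\big)=O\big(\eta_0\sqrt{k+\log(1/\e)}\big)=O(\sqrt k).\]

Let $Z$ be a maximal $1$-separated subset of $P_b$ that contains $0$. Let $\pi$ send each point of $P_b$ to a point of $Z$ at distance less than $1$, and send all inner points to $0$. Then $\|H(p)-H(q)\|\leq2+\|\pi(p)-\pi(q)\|$. Every fiber other than that of $0$ consists of outer points in a unit ball, and $H$ is $1$-Lipschitz on it. So its image also has width $O(\sqrt k)$. In each fiber keep $\e^{-O(k)}$ points whose images form an $\e$-net of the image of the fiber.

Apply Theorem~\ref{thm:scale} to the points kept, with a constant multiple of $k$ in place of $k$. Give every other point the value of its representative in the net, and translate so that the origin goes to $0$. The resulting map $f$ satisfies~\eqref{eq:b1} and~\eqref{eq:b2} with $H$ in place of $u$.

By polarization, $\ip{f(p)}{f(q)}=\ip{H(p)}{H(q)}+O(\e\kappa_q)$ for inner $p$. So the mean $\zeta_b=\E_\nu[\chi_bf]/\E_\nu[\chi_b]$ satisfies $\ip{\zeta_b}{f(q)}=O(\e\kappa_q)$ for all $q\in P_b$, and hence $\|\zeta_b\|^2=O(\e)$. Subtract $\zeta_b$ from $f$ at the inner points of the block, if there are any. This retains both estimates and makes $\E_\nu[\chi_bf]=0$. Finally, append to $f(p)$ the projection of $u_p$ onto $V_b$. The resulting map $f_b$ satisfies~\eqref{eq:b1}--\eqref{eq:b3}.

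\emph{Step 3: combining the blocks.} Call a block \emph{special} if it contains a point with $\e m\leq\lambda_p\leq m/\e$. Since $2\sqrt\e\log(1/\e)<1$, at most three blocks are special. Take five orthogonal copies of $\R^t$. Give each special block a copy of its own, and assign the other blocks to the last two copies according to the parity of $b$. Let $O_b$ be independent, uniformly random linear isometries of $\R^t$ onto the assigned copies. With $\Pi_V$ the projection onto $V$, put
\[\bar F(p)=\Big(\Pi_V\bar p,\ \sum_b\chi_b(p)\,O_bf_b(p)\Big).\]
For $p\in I$ and $q\neq0$, polarization of~\eqref{eq:b1} gives
\begin{equation}
\label{eq:combine}
\ip{\bar F(p)}{\bar F(q)}-\ip{\bar p}{\bar q}=-\tfrac12\|\chi(p)-\chi(q)\|^2\ip{u_p}{u_q}+r_{pq}+O(\e\kappa_q),
\end{equation}
where $r_{pq}=\sum_{|b-b'|\geq2}\chi_b(p)\chi_{b'}(q)\ip{O_bf_b(p)}{O_{b'}f_{b'}(q)}$ has at most four nonzero terms. In a nonzero term $\chi_b(q)=\chi_{b'}(p)=0$, so both coefficients are at most $\|\chi(p)-\chi(q)\|$. Thus
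\begin{equation}
\label{eq:cross}
|r_{pq}|=O(\kappa_q)\|\chi(p)-\chi(q)\|^2,\qquad\E|r_{pq}|=O(\kappa_q/\sqrt t)=O(\e\kappa_q).
\end{equation}
Moreover, $r_{pq}=0$ when $\e m\leq\lambda_p\leq m/\e$.

Let $\zeta=\E_\nu\bar F$. Its component in $V$ is zero. By~\eqref{eq:b3} and~\eqref{eq:pca},
\[\E\|\zeta\|^2=\sum_b\|\E_\nu[\chi_bu]\|^2\leq\e^2 .\]
By Markov's inequality we can fix the $O_b$ so that
\begin{equation}
\label{eq:markov}
\|\zeta\|=O(\e),\qquad\frac1{(nm)^2}\sum_{p\in I}\sum_{q\neq0}\lambda_p^2\lambda_q^2\,\frac{|r_{pq}|}{\kappa_q}=O(\e).
\end{equation}
Subtract $\zeta$ from $\bar F$ at the inner points, which retains~\eqref{eq:combine}. Define $F(p)=\lambda_p\bar F(p)$ and $F(0)=0$.

\emph{Step 4: verification.} Property (F3) holds by the choice of $\zeta$. For pairs with no inner point, (F1) and (F2) follow from~\eqref{eq:b1} and~\eqref{eq:b2} with $b=0$. Inner points have images of norm $O(1)$, so (F2) extends to all pairs. For inner $p$, \eqref{eq:combine} and~\eqref{eq:cross} give
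\[\delta_{pq}=O\big(\e+\|\chi(p)-\chi(q)\|^2\big).\]
By~\eqref{eq:chi} this implies $\lambda_p\lambda_q\delta_{pq}=O(\e)(\lambda_p^2+\lambda_q^2)$. Expanding $\|F(p)-F(q)\|^2$ now proves (F1) for the remaining pairs.

Next, \eqref{eq:combine} and~\eqref{eq:pca} give $\delta_p\leq O(\e)+\frac1{nm}\sum_q\lambda_q^2|r_{pq}|/\kappa_q$. With~\eqref{eq:markov}, this proves the first part of (F4). It also shows that $\delta_p=O(\e)$ when $\e m\leq\lambda_p\leq m/\e$. For all other inner points, the bound $\delta_p=O(1)$ is enough for the second part of (F4).
\end{proof}

\section{Proof of Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\sigma>0$ and $\e\in(0,1)$, and let $P\subset\R^D$ be a finite set of doubling dimension $k$.
\begin{enumerate}
\item[(i)] There is a map $F:P\to\R^t$ with $t=O(k/\e^2)$ such that the ambient GKPD filtrations of $P$ and $F(P)$ are $(1+\e)$-interleaved, and so are the lifted ones.
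\item[(ii)] If $N$ balls of radius $\sigma$ cover $P$, there is a map $F:P\to\R^t$ with $t=O((k+\log N)/\e^2)$ such that the lifted GKPD filtration of $P$ and the Euclidean filtration of $F(P)$ are $(1+\e)$-interleaved. In particular, $t=O(\e^{-2}\min\{\log n,\,k\log(2+r)\})$ suffices for $n$ points of diameter at most $r\sigma$.
\end{enumerate}
In both parts the weights are recomputed in the image.
\end{theorem}

\begin{proof}
It is enough to obtain a factor $1+O(\e)$ for small $\e$. For (i), move a mode of $P$ to the origin, so that $P$ is centered. Theorem~\ref{thm:faithful} gives an $\e$-faithful map, and Lemma~\ref{l:radius} gives both interleavings.

For (ii), consider the points $y_p=(\phi(p)-\mu)/3$. They have norm less than $1$ and sum to zero, so they form a centered set. On a ball of radius $\sigma$, the map $\phi$ is bi-Lipschitz with absolute constants. So a $\rho$-separated set of points $y_p$ in a ball of radius $R\geq\rho$ has at most $N(CR/\rho)^k$ elements. The doubling dimension of $\{y_p\}$ is therefore $O(k+\log N)$.

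Let $F'$ be an $\e$-faithful map for this set, and put $F(p)=3F'(y_p)$. By (F3), the centroid of $F(P)$ is the origin. By (F1), the recomputed weight of $p$ is $-\|F(p)\|^2=-(1\pm O(\e))a_p$, and
\[\|F(p)-F(q)\|^2=D_K^2(p,q)+O(\e)(a_p+a_q).\]
Since $a_p\leq\rad^2(\tau)$ for $p\in\tau$, formula~\eqref{eq:dual} shows that every squared radius changes by a factor $1\pm O(\e)$. Finally, we may take $N\leq\min\{n,(2+2r)^k\}$.
\end{proof}

\subsection{Optimality}

The first bound below adapts the counting argument and the point sets of Larsen and Nelson~\cite{LN}. The second uses a theorem of Alon~\cite{Alon}: if an $N\times N$ matrix has unit diagonal and its other entries are at most $\eta$ in absolute value, where $N^{-1/2}\leq\eta<\frac12$, then its rank is $\Omega(\eta^{-2}\log N/\log(1/\eta))$.

\begin{theorem}
\label{thm:lower}
Let $\e$ be smaller than a suitable absolute constant.
\begin{enumerate}
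\item[(a)] For $k\geq C\log(1/\e)$, each of the three interleavings in Theorem~\ref{thm:main} requires $t=\Omega(k/\e^2)$ for some set of at most $2^k$ points, and hence of doubling dimension at most $k$.
\item[(b)] For $N\geq\e^{-2}$, the interleaving in Theorem~\ref{thm:main}(ii) requires $t=\Omega(\e^{-2}\log N/\log(1/\e))$ for some set of $N$ collinear points.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recover distances from the filtration. Let an edge $pq$ have squared radius $\alpha$, and suppose that $\alpha-a_p$ and $\alpha-a_q$ lie in $[0.2,0.9]$. Then the two balls are tangent when the edge appears, so the distance between their centers is the sum of their radii. The radius at $p$ is $\sqrt{-\log(1-(\alpha-a_p)/2)}$ in the ambient filtration, and $\sqrt{\alpha-a_p}$ in the other two. So in this range the distance between the centers is a Lipschitz function of the squared radii of the edge and its vertices.

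(a) Let $s=\lfloor c/\e^2\rfloor$ for a small constant $c$, and let $L=\lfloor2^{k/4}\rfloor$, so that $L\geq s^2$. For an $s$-subset $S$ of $\{1,\dots,L\}$ put $y_S=s^{-1/2}\sum_{i\in S}e_i$. Since $\binom Ls\geq L^{s/2}$, there are at least $(L^{s/2}/2)^{L^2}$ sequences of $L^2$ distinct $s$-subsets. For each sequence, let $P$ consist of $0,e_1,\dots,e_L$, the corresponding points $y_S$, and $1000L^2$ further points that are very far from these and from each other. Then $|P|\leq2^k$ and every $a_p$ lies in $[0.99,1.01]$.

Consider a pair with $1\leq\|p-q\|^2\leq2$. If $a_p=a_q=1$, then $\alpha-1$ equals $2-2e^{-\|p-q\|^2/4}$ in the ambient filtration and $(1-e^{-\|p-q\|^2})/2$ in the lifted one. Both lie in $[0.31,0.79]$. So the first paragraph applies to the pair and to its image under any map $F$ that gives the interleaving. We obtain
\[\|F(p)-F(q)\|^2=\Phi(\|p-q\|^2)+O(\e),\]
where $\Phi(x)=x$ in case (i) and $\Phi(x)=2-2e^{-x}$ in case (ii). Translate so that $F(0)=0$. Then all $F(e_i)$ and $F(y_S)$ have norm at most $2$, and
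\[\ip{F(e_i)}{F(y_S)}=\beta+\gamma\,\mathbf 1_S(i)+O(\e),\]
where $\beta$ and $\gamma\geq1/(4\sqrt s)$ do not depend on the sequence.

Round each $F(e_i)$ to a fixed $\e$-net of $B(0,2)\subset\R^t$, and let $A$ be the matrix with these rows. There are at most $(5/\e)^{tL}$ such matrices. For small $c$, the vector $AF(y_S)$ is within $\gamma/4$ of $\beta\mathbf 1+\gamma\mathbf 1_S$ in the $\ell_\infty$ norm. Vectors with this property for different sets $S$ have mutual distances in $[\gamma/2,3\gamma/2]$. The range of a fixed $A$ has dimension at most $t$, so by a volume comparison it contains such vectors for at most $7^t$ sets $S$. If dimension $t$ suffices for all sequences, then
\[(L^{s/2}/2)^{L^2}\leq(5/\e)^{tL}\,7^{tL^2}.\]
As $(5/\e)^{1/L}\leq2$, this gives $t=\Omega(s\log L)=\Omega(k/\e^2)$.

(b) Take $N$ collinear points that are very far apart. Then $a_p=1+O(\e)$ and $D_K^2(p,q)=2+O(\e)$ for $p\neq q$. Place the centroid of the image at the origin. The vertices give $\|F(p)\|^2=1+O(\e)$, and the edges give $\|F(p)-F(q)\|^2=2+O(\e)$. Apply Alon's theorem to the Gram matrix of the normalized vectors $F(p)$.
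\end{proof}

\subsection{An Oblivious Map for All Bandwidths}

If we settle for the dimension $O(\e^{-2}\log n)$, the criterion of Section~\ref{sec:balls} is met by an ordinary random projection.

\begin{theorem}
\label{thm:linear}
Let $P\subset\R^D$ have $n$ points, let $\e,\delta\in(0,1)$, and let $t\geq C\e^{-2}\log(n/\delta)$. With probability at least $1-\delta$, the linear map $G$ gives both interleavings of Theorem~\ref{thm:main}(i) for all $\sigma>0$ simultaneously.
\end{theorem}

\begin{proof}
Again it is enough to obtain a factor $1+O(\e)$ for small $\e$. In the original units, a mode minimizes $\sum_p\min(2\sigma^2,\|p-c\|^2)$. The minimum equals
\[\min_{\emptyset\neq S\subseteq P}\Big(2\sigma^2(n-|S|)+\min_c\sum_{p\in S}\|p-c\|^2\Big).\]
For each $j\leq n$, let $c_j$ be the centroid of a $j$-subset of least variance. For every $\sigma$, one of $c_1,\dots,c_n$ is then a mode.

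By (G1), with probability at least $1-\delta$ the matrix $G$ preserves, within a factor $1\pm\e$, the squared lengths of the $O(n^3)$ vectors
\[p-q\qquad\text{and}\qquad\frac{p-c_j}{\|p-c_j\|}\pm\frac{q-c_j}{\|q-c_j\|}\quad(p,q\neq c_j).\]
Fix $\sigma$, move the corresponding mode to the origin, and rescale. Properties (F1) and (F2) follow from the preserved lengths, and (F3) from linearity. Polarization gives $\delta_{pq}\leq\e$ for all pairs, which implies (F4). Lemma~\ref{l:radius} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For $k\geq C\log(1/\e)$, the dimension needed to preserve the GKPD filtration of a set of doubling dimension $k$ is $\Theta(k/\e^2)$ in the worst case, whatever the bandwidth. Three questions remain. We do not know the optimal dependence on $\e$ for smaller $k$. We have not turned the proof of Theorem~\ref{thm:main}(i) into an efficient algorithm, which would require a way to test membership in the sets $\calG_J(z)$. Finally, our lower bounds concern interleavings induced by a map on the vertices, as in~\cite{BD}, and do not rule out smaller dimensions when only the persistence diagrams have to be close.

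\end{document}
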